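# Reciprocity and Sparsity: What Symmetry Costs a Fully Connected Hopfield Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardner's theory of optimal storage treats the neurons of a recurrent network as separate perceptrons. This fails once the correlation between the weights $J_{ij}$ and $J_{ji}$, called the reciprocity, is prescribed. Gardner, Gutfreund and Yekutieli posed the resulting problem in 1989 and analyzed it by replicas under extreme dilution. We treat the fully connected network rigorously, for random patterns of any coding level $f$. Our main result reduces the optimal trade-off between symmetric and antisymmetric weights to one scalar equation. It gives the optimal margin at every reciprocity in $(-1,1)$ when there are fewer patterns than neurons, and on an explicit interval of reciprocities at all higher loads below capacity. It also gives the reciprocity that maximum-margin learning produces unprompted, which is $2/\pi$ at capacity for unbiased patterns. Finally, we find the sharp capacity of symmetric networks at every coding level. As $f\to0$ it is asymptotic to Gardner's unconstrained value $1/(2f\log(1/f))$, although symmetry halves the number of weights.

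## 1 Introduction

A Hopfield network [1] stores binary patterns as fixed points of threshold dynamics. If the weights are unconstrained, each neuron solves its own classification problem, and the results of Cover [2] and Gardner [3] describe the optimum. The relation between reciprocal weights matters, however. Symmetry provides an energy function, the degree of symmetry affects retrieval [4], and cortical connectivity is partly reciprocal [8].

The central question is how well a fully connected network can store random patterns at a given degree of symmetry. The constraint couples all the neurons. Moreover, the labels of each neuron are the inputs of all the others, so order $n^2$ constraints on order $n^2$ weights are generated by only order $n^2$ random bits. Our findings are as follows.

1. **The trade-off between symmetric and antisymmetric weights.** At every coding level and every load below Gardner's capacity, we find the least weighted norm of a network that stores all patterns with unit margin (Theorem 3.1).

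2. **Spontaneous reciprocity.** We compute the reciprocity of the unconstrained maximum-margin network in closed form (Corollary 3.2).

3. **Prescribed reciprocity.** We determine the optimal margin at every reciprocity in $(-1,1)$ for loads below one, and on an explicit nonempty interval for higher loads (Theorem 4.1). Outside that interval we prove only an upper bound.

4. **Symmetry is asymptotically free for sparse patterns.** We find the sharp threshold for error-free storage with symmetric weights at every coding level (Theorem 4.2). Its ratio to Gardner's capacity tends to one in the sparse limit (Corollary 4.3).

There are two technical obstacles. First, the constraint matrix is highly dependent. We therefore pass to a limiting space of permutation-equivariant matrices, where the optimality conditions can be solved exactly. Second, a limiting solution satisfies only most of the constraints of a finite network. We repair the rest by showing that a dual certificate cannot concentrate on a few constraints.

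### 1.1 Related work

**Networks with definite symmetry.** The problem is due to Gardner, Gutfreund and Yekutieli [5]. Their calculation, and the later analysis of Aguirre-López, Pastore and Franz [6], use replicas and concern diluted networks. Theumann [7] considered the connected network with biased patterns and definite symmetry, which is our setting, and obtained an approximate solution. We know of no published exact solution. For unbiased patterns and symmetric weights, Hillar, Sohl-Dickstein and Koepsell [9] place the capacity between $1$ and $2$ and ask for its value. That question is the case $f=1/2$ of Theorem 4.2.

**Unconstrained and Hebbian networks.** Gardner's formula for unbiased patterns was proved by Shcherbina and Tirozzi [10]. Brunel [8] studied reciprocity in optimal excitatory networks by the cavity method. Tsodyks and Feigel'man [11] predicted that a symmetric Hebbian rule reaches $1/(2f\log(1/f))$ if retrieval errors are tolerated. We allow no errors.

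**Techniques.** Our diagrams are graph matrices, and their Gaussian limit is a two-rooted analogue of a result of Jones and Pesenti [12]. Graph matrices give sharp certificates for the Lovász number [13] and for ellipsoid fitting [14]. Misiakiewicz and Wen [15] obtain exact ellipsoid fits by working in the dual. Removing the linear part of a nonlinearity before applying a resolvent is the device of orthogonal and vector AMP [16, 17]. Murray, Chan, Karhadkar and Hillar [18] control a minimum-norm Hopfield memorizer through an invariant dual certificate of a population problem. We make a similar comparison with a certificate of the limiting problem.

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\circ$ for the entrywise product. A square matrix $M$ has symmetric part $M_{\rm s}$, antisymmetric part $M_{\rm a}$ and off-diagonal part $M^\circ$. The rows of $X$ indexed by $B$ form $X_B$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ do not depend on $n$ or on the accuracy $\varepsilon$, while $C_\varepsilon$ may depend on $\varepsilon$. "W.h.p." means with probability tending to one as $n\to\infty$.

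**Patterns:** Fix a load $\alpha>0$ and a coding level $f\in(0,1)$, and let $P=\lfloor\alpha n\rfloor$. The patterns are the columns $s^\mu$ of a matrix $s\in\{\pm1\}^{n\times P}$ with rows $s_i$. Its entries are independent and equal $+1$ with probability $f$. Standardizing the entries gives a matrix $X$ with values $\sqrt{(1-f)/f}$ and $-\sqrt{f/(1-f)}$.

**Storage and reciprocity:** A network consists of weights $J\in\mathbb R^{n\times n}$ with zero diagonal and thresholds $\theta\in\mathbb R^n$. Its stabilities and its reciprocity are
$$\Delta(J,\theta)=s\circ(JX+\theta\mathbf 1^T),\qquad \eta(J)=\operatorname{tr}(J^2)/\|J\|_F^2 .$$
The network *stores* the patterns if every stability is positive. Because thresholds are free, storability is the same in the $\pm1$, $0/1$ and standardized encodings.

## 3 Minimum norm memorizers and their reciprocity

For $|\nu|<1$, let $J_\nu$ minimize
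$$N_\nu(J)=\|J\|_F^2-\nu\operatorname{tr}(J^2)=(1-\nu)\|J_{\rm s}\|_F^2+(1+\nu)\|J_{\rm a}\|_F^2$$
over networks whose stabilities are all at least one. Thus $J_0$ is the ordinary maximum-margin network. Two groups of scalars describe $J_\nu$.

The first group depends on the coding level. Let $\psi(t)=\mathbb E(G-t)_+$ for a standard normal $G$. For $w>0$, define $t_\pm$ and $q$ by
$$f\psi(t_+)=(1-f)\psi(t_-)=w,\qquad q=f\Phi(-t_+)+(1-f)\Phi(-t_-).$$
As $w$ increases, $t_\pm$ decrease and $q$ increases from $0$ to $1$. We regard $w$, $t_\pm$ and
$$\ell=\frac{w}{\sqrt{f(1-f)}},\qquad r=q(1-q)-w(t_++t_-)-\ell^2$$
as functions of $q$. Let $q_G$ be the value at which $t_++t_-=0$. Then $\alpha_G=1/q_G$ is Gardner's formula for the unconstrained capacity [3].

The second group depends on the load. Let $\omega$ be the limiting spectral law of $XX^T/n$. It has density $\sqrt{(4\alpha-(x-1-\alpha)^2)_+}/(2\pi x)$ and mass $(1-\alpha)_+$ at zero. For $\zeta>0$ and $\nu\in(-1,1]$, set
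$$\bar q(\zeta)=\frac1\alpha\iint\frac{\zeta x+(1-\nu^2)xx'}{\zeta^2+\zeta(x+x')+(1-\nu^2)xx'}\,d\omega(x)\,d\omega(x'),\qquad g=\frac1\alpha\int\frac{x\,d\omega(x)}{x+\zeta/(1+\nu)},$$
$$a=\frac{\bar q(1-\bar q)+\zeta\bar q'(\zeta)}{(1-\bar q)^2},\qquad b=\frac{\alpha g^2}{1-\alpha g^2}.$$
The two groups are linked by one equation in $\zeta$:
$$q^2=ar+b\ell^2,\qquad\text{where } q=\bar q(\zeta). \tag{1}$$
At a root $\zeta>0$, define
$$z=\frac{\zeta q}{1-q},\qquad m=\ell\Big(\frac{\zeta g}{1-g}-z\Big),\qquad k=\frac12\Big(\frac{m}{\sqrt{f(1-f)}}-z(t_++t_-)\Big). \tag{2}$$

**Theorem 3.1.** *Let $\alpha<\alpha_G$ and $|\nu|<1$. Then $J_\nu$ exists w.h.p. and (1) has a root. At every root, $k>0$ and*
$$\frac{N_\nu(J_\nu)}n\to v(\nu):=\frac{2\alpha w(1-\nu^2)}{k}$$
*in probability. The function $v$ is concave and continuously differentiable, and in probability*
$$\eta(J_\nu)\to\eta_*(\nu):=\frac{-v'(\nu)}{v(\nu)-\nu v'(\nu)} .$$

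At $\nu=0$ the neurons are trained separately. Their weights are nevertheless correlated.

**Corollary 3.2.** *Let $\alpha<\alpha_G$, and let $q$ solve $\alpha\,(q-w(t_++t_-))=1$. Then*
$$\eta_*(0)=\frac{\ell^2}{\ell^2+r}\in(0,1).$$
*For $f=1/2$, this tends to $2/\pi$ as $\alpha\uparrow\alpha_G=2$.*

## 4 Storage under prescribed symmetry

### 4.1 Prescribed reciprocity

For $\eta\in(-1,1)$, the optimal margin at reciprocity $\eta$ is
$$\kappa_n(\eta)=\sup\Big\{\min_{i,\mu}\Delta_{i\mu}(J,\theta):\ \|J\|_F^2=n,\ \eta(J)=\eta\Big\}.$$
We impose the two normalizations on the whole matrix rather than row by row. The problem is not convex, but in a large region its value equals that of a convex relaxation.

**Theorem 4.1.** *Let $\alpha<\alpha_G$ and*
$$\kappa(\eta)=\inf_{|\nu|<1}\sqrt{\frac{1-\nu\eta}{v(\nu)}} .$$
*The interior $I$ of the range of $\eta_*$ is an interval containing $\eta_*(0)$. If $\alpha<1$ or $\eta\in I$, then $\kappa_n(\eta)\to\kappa(\eta)$ in probability. For every $\eta\in(-1,1)$, w.h.p. $\kappa_n(\eta)\le\kappa(\eta)+o(1)$.*

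### 4.2 Symmetric networks at every coding level

Let $q_S$ be the solution in $(0,1/2)$ of
$$(1-2q)(t_++t_-)=\psi(t_+)+\psi(t_-), \tag{3}$$
and let $\alpha_S=1/(2q_S)>1$. The solution exists and is unique. Indeed, the right side increases from zero, while the left side decreases from $+\infty$ as long as it is positive, and is nonpositive from then until $q=1/2$.

**Theorem 4.2.** *If $\alpha<\alpha_S$, then w.h.p. some symmetric network with $\|J\|_F^2=n$ has all stabilities at least $c(\alpha,f)>0$. If $\alpha>\alpha_S$, then w.h.p. no symmetric network stores the patterns.*

Solving the scalar equations gives $(\alpha_S,\alpha_G)\approx(1.63,\,2)$ at $f=1/2$ and $(2.95,\,3.91)$ at $f=1/10$. The relative cost of symmetry is larger at the sparser of these two levels. It nevertheless vanishes in the limit.

**Corollary 4.3.** *As $f\to0$,*
$$\alpha_S\sim\alpha_G\sim\frac1{2f\log(1/f)},\qquad \lim_{\alpha\uparrow\alpha_G}\eta_*(0)\to1 .$$

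## 5 Conclusions, Limitations and Future Work

We have determined how a fully connected network trades symmetric against antisymmetric weight, and what exact symmetry costs at each coding level. For very sparse patterns at capacity, the optimal network is nearly symmetric of its own accord, and imposing symmetry loses a vanishing fraction of the capacity.

For $\alpha\ge1$ and $\eta\notin I$, we do not determine the optimal margin. Our upper bound also covers row-by-row normalization, but we prove attainability only under the global one. The coding level is fixed before $n\to\infty$. Basins of attraction and sign-constrained weights are natural next questions.

## A Background

### A.1 Standard estimates

We use the Marchenko–Pastur law and the following facts [19, 20].

- **Operator norm.** W.h.p. $\|X\|\le C\sqrt n$, and $\mathbb E\|X\|^4=O(n^2)$.
- **Hypercontractivity.** A polynomial of degree $d$ in $X$ has $L^p$ norm at most $C_{p,d}$ times its $L^2$ norm.
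- **Hanson–Wright.** For a linear map $\mathcal T$, the form $\langle X,\mathcal TX\rangle$ deviates from its mean by $t$ with probability at most $2\exp(-c\min\{t^2/\|\mathcal T\|_F^2,\ t/\|\mathcal T\|\})$.
- **Convex concentration.** A convex 1-Lipschitz function of $X$ exceeds its mean by $t$ with probability at most $2e^{-ct^2}$.
- **Comparison.** The expected supremum of linear forms in $X$ is at most $C$ times its Gaussian counterpart. Enlarging the $L^2$ increments of a centered Gaussian process does not decrease its expected supremum (Sudakov–Fernique).

A vector is *$\delta$-sparse* if it has at most $\delta n$ nonzero entries.

**Lemma A.1.** *There is $c_0>0$ such that, for every $\rho>0$ and all sufficiently small $\delta>0$, the following hold w.h.p. For each $\delta$-sparse unit vector $x$ and each $\mu$ with $x_\mu=0$:*

1. *$\|Xx\|^2\ge(1-\rho)n$ and $\|(s^\mu\circ Xx)_+\|^2\le(\max\{f,1-f\}+\rho)n$.*
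2. *For every real $t$, at least $c_0n$ entries of $s^\mu\circ(Xx+t\mathbf 1)$ are at most $-c_0$. The same statement holds for $(X^T,s^T)$.*

*If $\alpha>1$, then w.h.p. also*
$$\|X^Tx+t\mathbf 1\|_1\ge cn\|x\|\qquad\text{for all }x\in\mathbb R^n,\ t\in\mathbb R. \tag{4}$$

*Proof.* Fix $x$ and $\mu$. The entries $W$ of $Xx$ are independent, centered and uniformly subgaussian, with unit variance. They are independent of $s^\mu$. Hence $\mathbb E(s_{i\mu}W)_+^2\le\max\{f,1-f\}$. Also $\mathbb EW_+=\mathbb EW_-\ge c$, so Paley–Zygmund gives $\mathbb P(\pm W\ge c)\ge c$.

By Bernstein's inequality, with failure probability $e^{-c(\rho)n}$, part 1 holds with $\rho/2$ and each of the events $\{s_{i\mu}=\sigma,\ \sigma W\le-2c_0\}$, $\sigma=\pm1$, occurs at least $2c_0n$ times. Choosing $\sigma$ with $\sigma t\le0$ handles every $t$. A net of small constant mesh on each support has $e^{O(\delta\log(e/\delta))n}$ points in total. A union bound and $\|X\|\le C\sqrt n$ give parts 1 and 2. The argument for the transpose is the same.

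For (4) we use the splitting of [21]. We may assume $\|x\|=1$ and $|t|\le C$. Part 2 covers all $x$ within a small constant distance of a sparse vector. For any other $x$, deleting the $\lfloor\delta n\rfloor$ largest entries leaves a vector of norm at least $c$ with entries $O(n^{-1/2})$. Berry–Esseen then gives $\mathbb P(|(X^Tx)_\mu+t|\le h)\le Ch$ for $h\ge n^{-1/2}$. Hence $\mathbb E e^{-|(X^Tx)_\mu+t|/h}\le Ch$, and
$$\mathbb P(\|X^Tx+t\mathbf 1\|_1\le hP)\le(Ch)^P .$$
These pairs $(x,t)$ have a net of mesh $ch$ and size $(C/h)^{n+1}$. Since $\alpha>1$, the union bound succeeds for a small constant $h$. ∎

### A.2 Diagrams

A *diagram* $\gamma$ is a finite connected simple bipartite graph with distinct left and right roots. Its two vertex types are neurons and patterns. Let $|\gamma|$ count the non-root, or *interior*, vertices. For distinct root labels $i,j$, put
$$Z_\gamma(i,j)=n^{-|\gamma|/2}\sum\ \prod_{e\in\gamma}X_e ,$$
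where the sum runs over injective type-preserving labellings that extend the root labels. If the root labels coincide, the entry is zero.

Products of distinct entries of $X$ are orthonormal. Consider an unnormalized sum of this kind over $p$ free vertices of a simple graph, of which $p_0$ are isolated. Each monomial occurs $O(n^{p_0})$ times, so the sum has $L^2$ norm
$$O(n^{(p+p_0)/2}). \tag{5}$$
Moreover $X_e^2=1+\chi X_e$ for a constant $\chi$. A doubled edge therefore expands into a deleted edge and a single edge.

For matrices of bounded-degree polynomials, write $A\approx A'$ if $\mathbb E\|A-A'\|_F^2=O(n)$. By Cauchy–Schwarz and hypercontractivity, multiplication by $X/\sqrt n$ or $X^T/\sqrt n$ preserves this relation. All our matrices are equivariant under permutations of neurons and of patterns. Hence $A\approx A'$ gives an error of $L^2$ norm $O(n^{-1/2})$ at each entry with distinct root labels. By hypercontractivity, the largest such error tends to zero in probability.

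A diagram is *primitive* if its roots are nonadjacent and its interior is connected. Write $\gamma_1\|\cdots\|\gamma_p$ for the diagrams glued at their roots. The empty gluing has $Z=1$.

**Lemma A.2.** *Let $\gamma_0,\dots,\gamma_p$ be primitive with the same root types, and let $\Gamma=\gamma_1\|\cdots\|\gamma_p$. At distinct root labels,*
$$Z_{\gamma_0}\circ Z_\Gamma\approx Z_{\gamma_0\|\Gamma}+\sum_{j=1}^pc(\gamma_0,\gamma_j)Z_{\Gamma\setminus\gamma_j}.$$
*Here $c(\gamma,\gamma')$ is the number of root-preserving isomorphisms, multiplied by $\alpha$ for each interior pattern vertex of $\gamma$.*

*Proof.* Expand the product according to which interior vertices of $\gamma_0$ share labels with vertices of $\Gamma$, and expand the doubled edges. Suppose $h$ pairs are merged and $h_0$ vertices become isolated. Only merged vertices can become isolated. By (5), the term has $L^2$ norm $O(n^{(h_0-h)/2})$, so only $h_0=h$ matters.

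The case $h=0$ gives $Z_{\gamma_0\|\Gamma}$. Otherwise every edge at a merged vertex is doubled, so its interior neighbours are merged too. By connectivity, the merging is an isomorphism from $\gamma_0$ onto one $\gamma_j$. Summing over the labels of the isolated vertices gives the coefficient, up to a factor $1+O(1/n)$. ∎

Let $\gamma^+$ be $\gamma$ with a new leaf attached to the right root, the leaf becoming the right root. If the right root of $\gamma$ is a leaf, let $\gamma^-$ be the result of the inverse operation. For a single edge, set $Z_{\gamma^-}=\sqrt n\,I$.

**Lemma A.3.** *Suppose $\gamma$ is a single edge, or its right root has an interior neighbour. Let $\hat X$ be whichever of $X,X^T$ matches the type of that root. Then*
$$Z_\gamma\hat X/\sqrt n\approx Z_{\gamma^+}+c_\gamma Z_{\gamma^-},$$
*where $c_\gamma$ is $\alpha$ if the right root is a pattern leaf, $1$ if it is a neuron leaf, and $0$ otherwise.*

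*Proof.* For a single edge, this is the split of $XX^T$ or $X^TX$ into off-diagonal and diagonal parts. In the other case, the terms in which the new column label is unused give $Z_{\gamma^+}$.

If the new label equals an interior label, there are $|\gamma|$ free vertices and the normalization is $n^{-(|\gamma|+1)/2}$. By (5), the term is $O(n^{-1/2})$ unless the old right root becomes isolated. This happens only if it is a leaf and its edge is doubled and deleted, which gives $c_\gamma Z_{\gamma^-}$.

If the new label equals the left root label, no free vertex is isolated. This contributes $O(n)$ entries of $L^2$ norm $O(1)$. ∎

### A.3 The limiting space

We define *strands* and *cores* inductively. Both have a neuron as left root and a pattern as right root.

- Paths of odd length at least three are strands.
- A gluing of at least two pieces is a core, if all pieces are strands except for at most one single edge.
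- Attach paths of total length at least one to the roots of a core, or of a core with its roots exchanged, and move the roots to the far ends. If the root types are correct, the result is a strand.

Both roots of a core have degree at least two. Every diagram produced by the third operation is primitive, whatever its root types.

For each isomorphism class of strands, take an independent Gaussian $G_\gamma\sim N(0,c(\gamma,\gamma))$. Let $\xi$ be an independent copy of $X_{11}$, and let $\sigma$ be its sign. The mean-zero square-integrable functions of these variables form the space
$$\mathcal H=\mathbb R\xi\oplus\mathcal G\oplus\mathcal N ,$$
where $\mathcal G$ is the closed span of the $G_\gamma$ and $\mathcal N$ is the remaining orthogonal complement. For a polynomial $F(\xi,(G_\gamma))$, let $F^{(n)}$ be the matrix obtained by evaluating $F(X,(Z_\gamma))$ entrywise. On $n\times P$ matrices, define
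$$L_nY=XX^TY/n,\qquad R_nY=YX^TX/n,\qquad T_nY=XY^TX/n .$$

**Lemma A.4.**

1. *For any finite list of polynomials $F$ and any continuous $\phi$ of polynomial growth, the row averages of $\phi(F^{(n)})$ converge in probability to $\mathbb E\phi(F)$, uniformly over rows.*
2. *There are bounded self-adjoint operators $L,R,T$ on $\mathcal H$ that preserve polynomials, with $L_nF^{(n)}\approx(LF)^{(n)}$ and likewise for $R,T$. They satisfy $LR=RL=T^2$ and $TL=RT$. The operators $L$ and $R+\nu T$, for $|\nu|\le1$, are positive semidefinite.*
3. *For a polynomial $F\in\mathcal H$ and $M=F^{(n)}X^T/n$, w.h.p. $\max_i\sum_{j\ne i}(M_{ij}^4+M_{ji}^4)\le C_F/n$.*
4. *The closed span $\mathcal P$ of the vectors $L^j\xi$ lies in $\mathbb R\xi\oplus\mathcal G$, and $L=R=T$ on $\mathcal P$. The spectral measure of $L$ at $\xi$ is $x\,d\omega(x)/\alpha$.*
5. *For $F,F'\in\mathcal N$ and continuous $\phi$,*
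$$\langle F',\phi(L,R)F\rangle=\langle F',F\rangle\iint\phi\,d\omega\,d\omega',\qquad\langle F',\phi(L,R)TF\rangle=0 .$$
*Here $\omega'$ is the limiting spectral law of $X^TX/n$, which equals $\omega/\alpha$ away from zero.*

*Proof.* The recursion in Lemma A.2 is the recursion for Wick products of the $G_\gamma$. The products $\xi^e{:}G_{\gamma_1}\cdots G_{\gamma_p}{:}$, with $e\in\{0,1\}$, form an orthogonal basis of the polynomials. By induction, the matrix of such a product equals, up to $\approx$, that of the gluing of $\gamma_1,\dots,\gamma_p$ with $e$ edges. The basis elements of $\mathcal N$ correspond exactly to cores.

By (5), a row average of any $Z_\gamma$ has $L^2$ norm $O(n^{-1/2})$. Hypercontractivity and a union bound give part 1 for polynomial $\phi$. The law of $\xi$ and finitely many $G_\gamma$ is determined by its moments, so uniform integrability gives the general case.

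By Lemma A.3 and its transpose, $L_n,R_n,T_n$ map edges, strands and cores to combinations of such diagrams, up to $\approx$. This defines $L,R,T$ on polynomials. By part 1, the norm bounds, adjoints, identities and positivity of the finite operators pass to the limit. This proves part 2.

Off the diagonal, $\sqrt nM$ is a combination of primitive diagrams with two neuron roots, up to a uniformly vanishing error. The proof of part 1 applies to these diagrams and to their transposes. This gives part 3.

All three finite operators agree on $(XX^T/n)^jX$, which expands into paths. The Marchenko–Pastur law then gives part 4.

For part 5, start from a core. Each multiplication in Lemma A.3 lengthens or shortens one attached path, and no shortening is possible at length zero. The same rule expands the powers of $XX^T/n$ and $X^TX/n$, starting from the identity. The total weight of returning to length zero is thus a moment of $\omega$ on the left and a moment of $\omega'$ on the right. Every other outcome is a strand, hence orthogonal to $\mathcal N$. With one factor $T$, both path lengths are odd, so every outcome is a strand. This proves part 5 for polynomial $\phi$, and uniform approximation completes the proof. ∎

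## B Proofs of results

### B.1 Solving the limiting optimality conditions

Fix $\nu\in(-1,1]$ and $\zeta>0$. Put $K=R+\nu T$ and $\Omega=\zeta(K+\zeta)^{-1}$. Lemma A.4(2) gives
$$(K+\zeta)(L+\zeta-\nu T)=\zeta^2+\zeta(L+R)+(1-\nu^2)LR ,$$
and the right side commutes with $T$. By Lemma A.4(5), the compression of $\Omega$ to $\mathcal N$ is therefore the scalar $1-\bar q$. Since $\zeta\,\partial_\zeta\Omega=\Omega-\Omega^2$, the compression of $\Omega^2$ is $1-\bar q+\zeta\bar q'$. The space $\mathcal P$ reduces $K$. Consequently, for $F\in\mathcal N$,
$$UF:=\frac{\Omega F}{1-\bar q}-F\in\mathcal G\cap\mathcal P^\perp,\qquad\|UF\|^2=a\|F\|^2 . \tag{6}$$

The measure $x\,d\omega/\alpha$ is the semicircle law with mean $1+\alpha$ and variance $\alpha$. Its Stieltjes transform satisfies
$$\zeta g=(1+\nu)(1-g)(1-\alpha g). \tag{7}$$
Let $e=(1+\nu)g^{-1}(K+\zeta)^{-1}\xi$. Then $\langle e,\xi\rangle=1$, and differentiating (7) gives $\|e\|^2=1/(1-\alpha g^2)$. Thus
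$$e-\xi\in\mathcal G\cap\mathcal P,\qquad\|e-\xi\|^2=b. \tag{8}$$

When $\nu=1$ and $\alpha>1$, we also allow $\zeta=0$. Then $\Omega$ denotes its strong limit, the projection onto $\ker K$. The operator $K$ is invertible on $\mathcal P$, and (6) and (8) hold with
$$\bar q=\frac1{2\alpha},\qquad g=\frac1\alpha,\qquad a=\frac1{2\alpha-1},\qquad b=\frac1{\alpha-1}. \tag{9}$$

For $q\in(0,1)$ and a unit vector $G\in\mathcal G$, define
$$y(G)=\sigma(-\sigma G-t_\sigma)_+,\qquad F(G)=y(G)-\ell\xi+qG .$$
Gaussian integration gives
$$\mathbb Ey=0,\quad \mathbb E\sigma y=2w,\quad \mathbb E\xi y=\ell,\quad \mathbb EGy=-q,\quad \mathbb Ey^2=q-w(t_++t_-).$$
Hence $F(G)\in\mathcal N$ and $\|F(G)\|^2=r>0$.

**Lemma B.1.** *Suppose $a(1-q)<q$ and $q^2=ar+b\ell'^2$ for some real $\ell'$. Then there is a unit $G\in\mathcal G$ with*
$$y(G)+(\ell'-\ell)\xi=\ell'e+\frac{\Omega F(G)}{1-\bar q}.$$

*Proof.* The identity says that $G$ is fixed by the map $G\mapsto-(\ell'(e-\xi)+UF(G))/q$. By (6) and (8), this map preserves the unit sphere of $\mathcal G$. Expand $F$ in orthonormal Hermite polynomials of $G$, with coefficients $F_j(\xi)$. If unit vectors $G,G'$ have correlation $\rho$, then $1-\rho^j\le j(1-\rho)$ gives
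$$\|F(G)-F(G')\|^2=2\sum_j(1-\rho^j)\,\mathbb EF_j^2\le\mathbb E(\partial_GF)^2\,\|G-G'\|^2=q(1-q)\|G-G'\|^2 .$$
The squared Lipschitz constant of the map is thus at most $a(1-q)/q<1$. Banach's fixed point theorem applies. ∎

**Lemma B.2.** *Equation (1) has a root if $|\nu|<1$ and $\alpha<\alpha_G$, or if $\nu=1$ and $1<\alpha<\alpha_S$.*

*Proof.* Let $E(\zeta)=ar+b\ell^2-q^2$, with $q=\bar q(\zeta)$. Let $\tau$ be the spectral measure of $K$ at a unit vector of $\mathcal N$. Under $\tau$, the variable $x/(x+\zeta)$ has mean $\bar q$ and variance $a(1-\bar q)^2$. In particular $\bar q'<0$, and $\zeta\bar q'\to0$ as $\zeta\to0$.

As $\zeta\to\infty$, we have $q\sim1/\zeta$ and $a,b=O(\zeta^{-2})$, while $r+\ell^2\le\mathbb Ey^2\to0$. So $E<0$ for large $\zeta$. It remains to show that $E>0$ near zero.

- If $|\nu|<1$ and $\alpha\le1$, then $q\to1$ and $\ell\to\infty$, while $b$ is bounded below. So $E\to\infty$.
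- If $|\nu|<1$ and $1<\alpha<\alpha_G$, then $q\to1/\alpha>q_G$, and both $a$ and $b$ tend to $q/(1-q)$. So $E\to-qw(t_++t_-)/(1-q)>0$.
- If $\nu=1$ and $\alpha>1$, then (9) and $\ell^2=w(\psi(t_+)+\psi(t_-))$ give, at $q=1/(2\alpha)$,
$$E(0+)=\frac{qw}{1-q}\Big(\frac{\psi(t_+)+\psi(t_-)}{1-2q}-t_+-t_-\Big). \tag{10}$$
This is positive for $q_S<q<1/2$. ∎

**Lemma B.3.** *Let $\nu\in(-1,1]$, and let $\zeta>0$ be a root of (1). Then $k>0$. There is a constant $\theta_0$ such that, for each $\varepsilon\in(0,1)$, some random matrix $Y$ has the following properties w.h.p. Write $M=YX^T/n$, $\tilde J=M^\circ+\nu(M^\circ)^T$ and $\Lambda=s\circ Y$.*

1. *Every row of $(k-\Delta(\tilde J,\theta_0\mathbf 1))_+$ has norm at most $C\varepsilon\sqrt n$, and $\max_i\sum_j\tilde J_{ij}^4\le C_\varepsilon/n$.*
2. *$\langle M^\circ,\tilde J\rangle=(2\alpha wk+O(\varepsilon))n$.*
3. *$\sum\Lambda_{i\mu}=(2\alpha w+O(\varepsilon))n^2$, $\|\Lambda_-\|_F\le C\varepsilon n$, and $\|Y\mathbf 1\|=o(n^{3/2})$.*

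*Proof.* Since $\bar q'<0$, Lemma B.1 applies with $q=\bar q$ and $\ell'=\ell$. It gives
$$(K+\zeta)y=\frac{(1+\nu)\ell}{g}\,\xi+\frac{\zeta}{1-q}(y-\ell\xi+qG).$$
Using (2) and (7), this becomes
$$u:=Ky-(1+\nu)\alpha\ell\xi=z(y+G)+m\xi . \tag{11}$$
Now $\sigma(y+G)=(\sigma G+t_\sigma)_+-t_\sigma$, and the two values of $m|\xi|-zt_\sigma$ have arithmetic mean $k$. A suitable constant $\theta_0$ therefore gives
$$\sigma(u+\theta_0)=k+z(\sigma G+t_\sigma)_+ .$$
The last term vanishes wherever $y\neq0$. Hence $\langle y,u\rangle=2wk$.

Choose a polynomial $y_\varepsilon\in\mathcal H$ within $\varepsilon$ of $y$, and let $Y=y_\varepsilon^{(n)}$. By Lemma A.4(1), $M_{ii}\to\alpha\,\mathbb E\xi y_\varepsilon$ uniformly in $i$. Also $(M+\nu M^T)X=(R_n+\nu T_n)Y$. Up to a uniformly vanishing error, $\tilde JX$ is therefore the matrix of a polynomial within $C\varepsilon$ of $u$. Parts 1–3 follow from Lemma A.4(1,3) and the identity $\langle M^\circ,\tilde J\rangle=\langle Y,\tilde JX\rangle/n$.

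Finally,
$$\langle M^\circ,\tilde J\rangle=(1+\nu)\|M^\circ_{\rm s}\|_F^2+(1-\nu)\|M^\circ_{\rm a}\|_F^2\ge\tfrac12\|\tilde J\|_F^2\ge c\|\tilde JX\|_F^2/n . \tag{12}$$
Letting $\varepsilon\to0$ gives $k\ge c\|u\|^2>0$. ∎

### B.2 From approximate to exact storage

Call a matrix $\Lambda\ge0$ *balanced* if $(s\circ\Lambda)\mathbf 1=0$.

**Lemma B.4.** *Let $\Pi$ be the orthogonal projection onto a space $\mathcal J$ of weight matrices. Suppose that every balanced $\Lambda\ge0$ satisfies*
$$\|\Pi((s\circ\Lambda)X^T)\|_F\ge c\sqrt n\|\Lambda\|_F. \tag{13}$$
*Then for every $V$ there are $J\in\mathcal J$ and $\theta$ with $\Delta(J,\theta)\ge V$ and $\|J\|_F\le\|V\|_F/(c\sqrt n)$.*

*Proof.* Consider the matrices dominated by some $\Delta(J,\theta)$ with $J$ in this ball. They form a closed convex set, being the sum of a compact convex set and a polyhedral cone. A functional $\Lambda$ that strictly separates $V$ from the set must be nonnegative and balanced. By (13), it would satisfy $\langle\Lambda,V\rangle>\|V\|_F\|\Lambda\|_F$, which is impossible. ∎

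**Lemma B.5.** *Suppose (1) has a root for some $\nu\in(-1,1]$. There are $c,\delta>0$ such that w.h.p.*
$$\|X_{B^c}x\|+|\langle\mathbf 1,x\rangle|\ge c\sqrt n\|x\|$$
*whenever $|B|\le\delta n$ and $s_i\circ x\ge0$ for some $i$.*

*Proof.* Fix $\delta_1$ as in Lemma A.1. Split $x$ into its $\lfloor\delta_1n\rfloor$ largest entries and a remainder, which has norm at most $\|x\|_1/\sqrt{\lfloor\delta_1n\rfloor}$. For $|B|\le c_0n/2$, Lemma A.1(2) gives
$$\sqrt n\|x\|\le C\|X_{B^c}x\|+C\|x\|_1 .$$
Next, pair $s_i\circ x$ with row $i$ of the stabilities in Lemma B.3(1). The row $\tilde J_i$ has norm at most $C_\varepsilon$, and its restriction to $B$ has norm at most $C_\varepsilon\delta^{1/4}$. Therefore
$$k\|x\|_1\le C_\varepsilon\|X_{B^c}x\|+|\theta_0\langle\mathbf 1,x\rangle|+(C\varepsilon+C_\varepsilon\delta^{1/4})\sqrt n\|x\| .$$
Substitute this into the first inequality. Choosing $\varepsilon$ and then $\delta$ small absorbs the last term. ∎

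We also need a bound on thresholds. W.h.p. each row of $s$ contains at least $cn$ entries of each sign. If a network stores the patterns, then $|(JX)_{i\mu}|\ge|\theta_i|$ wherever $s_{i\mu}\theta_i\le0$. Thus every storing network satisfies
$$\|\theta\|\le C\|J\|_F,\qquad\|\Delta\|_F\le C\sqrt n\|J\|_F . \tag{14}$$

### B.3 Proof of Theorem 3.1

Lemma B.2 provides a root. Fix any root, and take $Y$ and $\tilde J$ from Lemma B.3.

*Upper bound.* Lemma B.5, applied to each row $i$ with $B=\{i\}$, proves (13) for the space of zero-diagonal matrices. Apply Lemma B.4 with $V=(1-\Delta(\tilde J,\theta_0\mathbf 1)/k)_+$. Adding the resulting correction gives a network $J'$ with all stabilities at least one and $\|J'-\tilde J/k\|_F\le C\varepsilon\sqrt n$. Since $N_\nu(\tilde J)=(1-\nu^2)\langle M^\circ,\tilde J\rangle$, we obtain
$$N_\nu(J_\nu)\le N_\nu(J')\le(v(\nu)+C\varepsilon)n .$$

*Lower bound.* Let $\theta$ and $\Delta\ge1$ be the thresholds and stabilities of a minimizer. Lemma B.3(3) and (14) give
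$$(2\alpha w-C\varepsilon)n^2\le\langle\Lambda,\Delta\rangle=n\langle M^\circ,J_\nu\rangle+o(n^2).$$
Cauchy–Schwarz and the identity in (12) give
$$\langle M^\circ,J_\nu\rangle^2\le N_\nu(J_\nu)\,\frac{\langle M^\circ,\tilde J\rangle}{1-\nu^2}.$$
Hence $N_\nu(J_\nu)\ge(v(\nu)-C\varepsilon)n$. This proves convergence, and shows that $v(\nu)$ does not depend on the root.

*Reciprocity.* The feasible weights form a convex set, so every feasible $J$ satisfies
$$N_\nu(J-J_\nu)\le N_\nu(J)-N_\nu(J_\nu). \tag{15}$$
In particular,
$$\|J_\nu-\tilde J/k\|_F\le C\sqrt{\varepsilon n}. \tag{16}$$
Restrict $\nu,\nu'$ to a compact subinterval of $(-1,1)$. Comparison with $J_0$ gives $\|J_\nu\|_F\le C\sqrt n$ uniformly. Adding (15) for the two minimizers then gives $\|J_\nu-J_{\nu'}\|_F\le C|\nu-\nu'|\sqrt n$.

The function $v_n(\nu)=N_\nu(J_\nu)/n$ is a minimum of affine functions. It is therefore concave, and its derivative $-\operatorname{tr}(J_\nu^2)/n$ is locally Lipschitz, uniformly in $n$. It follows that $v$ is concave and $C^1$, and that $v_n\to v$ and $v_n'\to v'$ locally uniformly in probability. Since $\|J_\nu\|_F^2/n=v_n-\nu v_n'$, the formula for $\eta_*$ follows. ∎

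### B.4 Proof of Corollary 3.2

At $\nu=0$ we have $\bar q=g$. Equation (7) and its derivative give $a=b$, $z=1-\alpha q$ and $m=0$. Equation (1) then reads $\alpha\,\mathbb Ey^2=1$. This is the stated equation, and its solution is unique because $\mathbb Ey^2$ increases strictly with $q$. It also gives $2\alpha wk=z^2$. Therefore
$$\|\tilde J\|_F^2/n=z^2+O(\varepsilon),\qquad\operatorname{tr}(\tilde J^2)/n=\alpha\langle y,Ty\rangle-\alpha^2\ell^2+O(\varepsilon).$$
Here $y=\ell e+\Omega F/(1-q)$, and $\Omega$ is a function of $R$ alone. By Lemma A.4(4,5), $\langle y,Ty\rangle=\ell^2\langle e,Le\rangle$. Moreover,
$$\langle e,Le\rangle=\frac1q-\zeta(1+b)=\alpha+\frac{z^2}{1-\alpha q^2}.$$
By (16), $\eta_*(0)=\alpha\ell^2/(1-\alpha q^2)=\ell^2/(\ell^2+r)$. For $f=1/2$ and $\alpha\uparrow2$, we have $q\to1/2$ and $\ell^2\to1/(2\pi)$. ∎

### B.5 Proof of Theorem 4.1

*Upper bound.* Suppose a network with $\|J\|_F^2=n$ and $\eta(J)=\eta$ has margin $\kappa>0$. Rescaling it to unit margin gives $v_n(\nu)\le(1-\nu\eta)/\kappa^2$ for every $\nu$. Theorem 3.1 gives the bound.

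*The case $\eta\in I$.* Choose $\nu_1,\nu_2$ with $\eta_*(\nu_1)<\eta<\eta_*(\nu_2)$. By continuity of $J_\nu$, w.h.p. some $\nu$ between them has $\eta(J_\nu)=\eta$. After normalization, this network has squared margin at least $(1-\nu\eta)/v_n(\nu)\ge\kappa(\eta)^2-o(1)$.

*The case $\alpha<1$.* Extend $v_n$ to $\nu=\pm1$ as an infimum. The ratios $N_\nu(J)/(1-\nu\eta)$ are exactly the convex combinations of $2\|J_{\rm s}\|_F^2/(1+\eta)$ and $2\|J_{\rm a}\|_F^2/(1-\eta)$. Minimizing over unit-margin networks, the minimax theorem gives
$$\frac1n\min_J\max\Big\{\frac{2\|J_{\rm s}\|_F^2}{1+\eta},\frac{2\|J_{\rm a}\|_F^2}{1-\eta}\Big\}=\sup_{|\nu|\le1}\frac{v_n(\nu)}{1-\nu\eta}.$$
Concavity and nonnegativity give $v_n(\nu)\le v_n(\rho\nu)/\rho$ for $0<\rho<1$. Locally uniform convergence thus shows that the right side tends to $\kappa(\eta)^{-2}$. After rescaling, some network has margin $\kappa(\eta)-o(1)$ with
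$$\|J_{\rm s}\|_F^2\le(1+\eta)n/2,\qquad\|J_{\rm a}\|_F^2\le(1-\eta)n/2 .$$
The symmetric zero-diagonal matrices that annihilate $X$ form a space of dimension at least $\binom{n-P+1}2-n>0$. The antisymmetric ones form a space of dimension at least $\binom{n-P}2>0$. Adding a suitable matrix of each kind turns both inequalities into equalities and changes no stability.

*The interval contains $\eta_*(0)$.* Multiplying $N_\nu(J_\nu)\le N_\nu(J_{\nu'})$ by $N_{\nu'}(J_{\nu'})\le N_{\nu'}(J_\nu)$ shows that $\eta(J_\nu)$ is nondecreasing in $\nu$. So $\eta_*$ is continuous and nondecreasing. It suffices to exclude that it is constant on a nondegenerate interval with endpoint $0$.

On such an interval, $v(\nu)=v(0)(1-\nu\eta_*(0))$. Then (15) gives $\|J_\nu-J_0\|_F=o(\sqrt n)$. By (16), the empirical law of the entries of $(X,J_\nu X)$ converges to the law of $(\xi,u/k)$, so this law does not depend on $\nu$. By (11), conditionally on $\sigma$,
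$$\sigma u/k=(z/k)\big((\sigma G+t_\sigma)_+-t_\sigma\big)+(m/k)|\xi| .$$
The mass of the atom determines $t_\sigma$. The scale and location then determine $z/k$ and $m/k$. Thus $q$, $w$ and $z/k$ are constant on the interval, and $m=0$.

By (2), $g=q$, so $\zeta/(1+\nu)$ is constant. Hence $z$ and $k$ are proportional to $1+\nu$, and $v$ is proportional to $1-\nu$. This forces $\eta_*(0)=1$, contradicting Corollary 3.2. ∎

### B.6 The interaction between rows and columns

For symmetric weights, (13) requires that $YX^T$ cannot be nearly antisymmetric. The relevant cross term is the symmetric bilinear form
$$\beta(Y,Y')=\operatorname{tr}(YX^TY'X^T).$$

**Lemma B.6.** *Let $\alpha>1$ and $\rho>0$. For sufficiently small $\delta$, w.h.p.*
$$|\beta(Y,Y')|\le\rho n\|Y\|_F\|Y'\|_F$$
*whenever the columns of $Y$ and the rows of $Y'$ are $\delta$-sparse.*

*Proof.* Notation in this proof is local. Normalize both matrices in Frobenius norm. Take singular value decompositions $Y=\sum d_au_av_a^T$ and $Y'=\sum d'_bu'_bv_b'^T$, in decreasing order. Then
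$$\beta(Y,Y')=\sum_{a,b}d_ad'_b\,(u_a^TXv'_b)(u_b'^TXv_a).$$
Index $a$ has *level* $k$ if $2^k\le a<2^{k+1}$. Fix an integer $h$ and $0<\varepsilon<2^{-h}$, and choose $k_0$ with $\varepsilon n/2<2^{k_0}\le\varepsilon n$. A pair of levels is *high* if both are at least $k_0$. Any other pair is *far* if its levels differ by more than $h$, and *near* otherwise.

*Far pairs.* The array $|u_a^TXv'_b|\,|u_b'^TXv_a|$ has row and column sums at most $\|X\|^2$. The terms with $b>2^ha$ therefore contribute at most
$$\|X\|^2\sum_ad_ad'_{2^ha}\le2^{-h/2}\|X\|^2 .$$
The terms with $a>2^hb$ obey the same bound.

*Near pairs.* Their levels are below $H=k_0+h$, so their indices are below $r_0=2^H\le2^h\varepsilon n$. Let $A_k$ have the columns $d_au_a$ of level $k$, and let $A'_l$ have the columns $d'_bv'_b$ of level $l$. For a fixed offset $|j|\le h$, the contribution is $\|X\|$ times
$$\Big\langle X,\ \sum_kA_kO_kA_{k+j}'^T\Big\rangle \tag{17}$$
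for some matrices $O_k$ with $\|O_k\|\le1$.

We have $\sum_k2^k\|A_k\|^2\le2$. Rounding each summand up to a multiple of $1/H$ gives bounds $\|A_k\|\le\tau_k$ with $\sum_k2^k\tau_k^2\le3$. There are at most $16^H\le n^4$ possible sequences $\tau$. Define $\tau'$ in the same way.

Fix $j,\tau,\tau'$. Let $\Psi(X)$ be the supremum of (17) over all such $O_k$ and all admissible $Y,Y'$ obeying these bounds. Different $A_k$ have orthogonal ranges, as do different $A'_l$. Changing the three factors in turn, the squared distance between two matrices appearing in (17) is at most
$$3\sum_k\Big(\tau_{k+j}'^2\|A_k-\hat A_k\|_F^2+\tau_k^2\tau_{k+j}'^2\|O_k-\hat O_k\|_F^2+\tau_k^2\|A'_{k+j}-\hat A'_{k+j}\|_F^2\Big).$$
By comparison, with independent standard Gaussian matrices,
$$\mathbb E\Psi\le C\,\mathbb E\sup\sum_k\Big(\tau'_{k+j}\langle G_k,A_k\rangle+\tau_k\tau'_{k+j}\langle G''_k,O_k\rangle+\tau_k\langle G'_k,A'_{k+j}\rangle\Big).$$
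The expected nuclear norm of $G_k''$ is at most $(r_02^k2^{k+j})^{1/2}$. The middle sum therefore contributes at most $3\sqrt{r_0}$.

For the first sum, concatenate the $G_k$ into $G$ and the corresponding $v_a$ into $V$. Let $D$ be diagonal with value $\tau'_{k+j}$ on level $k$. The sum equals $\langle GDV^T,Y\rangle$. Bounding it column by column and using sparsity gives
$$\langle GDV^T,Y\rangle\le\max_{|B|\le\delta n}\|G_B\|\cdot\|D\|_F,\qquad\|D\|_F^2\le3\cdot2^h .$$
By Gaussian concentration and a union bound, the maximum has expectation at most $C(\sqrt{r_0}+\sqrt{n\delta\log(e/\delta)})$. The third sum is treated in the same way, using the rows of $Y'$. Thus
$$\mathbb E\Psi\le C2^{h/2}\big(\sqrt{2^h\varepsilon}+\sqrt{\delta\log(e/\delta)}\big)\sqrt n .$$
The function $\Psi$ is convex and 1-Lipschitz. So w.h.p. $\Psi\le\mathbb E\Psi+n^{1/4}$ for all $j,\tau,\tau'$ simultaneously. Choose $h$ large, then $\varepsilon$ small, then $\delta$ small. The far and near pairs together then contribute at most $\rho n/4$, uniformly in $Y,Y'$.

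*High pairs.* Fix $Y,Y'$. These terms sum to $\langle X,Y_{\rm hi}X^TY'_{\rm hi}\rangle$, where both truncated matrices have operator norm at most $2^{-k_0/2}$. This quadratic form has mean at most one in absolute value, Frobenius norm at most one, and operator norm at most $2/(\varepsilon n)$. By Hanson–Wright, its absolute value exceeds $\rho n/4$ with probability at most $2e^{-c(\rho,\varepsilon)n^2}$.

For each admissible pair of supports, take $1/4$-nets of the two unit spheres. There are $e^{O(\delta\log(e/\delta))n^2}$ net pairs in total. After decreasing $\delta$, w.h.p. $|\beta|\le\rho n/2$ on all of them. Bilinearity extends the bound to the spheres at the cost of a factor two. ∎

### B.7 Proof of Theorem 4.2

**Below the threshold.** By monotonicity in $P$, we may assume $1<\alpha<\alpha_S$. Then (1) has a root at $\nu=1$. For $\Lambda\ge0$, write $Y=s\circ\Lambda$ and $\mathcal A\Lambda=(YX^T+XY^T)^\circ$. We first claim that, for small $\delta$, w.h.p.
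$$\|\mathcal A\Lambda\|_F^2+2\|Y\mathbf 1\|^2\ge cn\|\Lambda\|_F^2 \tag{18}$$
whenever $\Lambda\ge0$ has at most $\delta^2n^2$ nonzero entries.

Let $B$ and $D$ be the sets of rows and of columns with more than $\delta n$ nonzero entries. Both have size at most $\delta n$. Write $Y=Y_1+Y_2+Y_3$, where $Y_1$ contains the rows in $B$ and $Y_2$ contains the remaining entries of the columns in $D$. Then $Y_1$ has sparse columns, $Y_2$ has sparse rows, and $Y_3$ has both. Discarding the $B\times B$ block of $\mathcal A\Lambda$ gives
$$\tfrac12\|\mathcal A\Lambda\|_F^2\ge\|Y_1X_{B^c}^T\|_F^2+\|(Y_2+Y_3)X^T\|_F^2+\beta(Y,Y)-\beta(Y_1,Y_1)-2\sum_{i\notin B}(YX^T)_{ii}^2 .$$
We bound the terms in turn.

- By Lemma B.5, the first term plus $\|Y\mathbf 1\|^2$ is at least $cn\|Y_1\|_F^2$.
- By Lemma A.1(1), the second is at least $(1-\rho)n(\|Y_2\|_F^2+\|Y_3\|_F^2)$.
- By Lemma B.6, $\beta(Y,Y)-\beta(Y_1,Y_1)\ge\beta(Y_2,Y_2)-7\rho n\|Y\|_F^2$.
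- By row sparsity, the last sum is at most $C\delta n\|Y\|_F^2$.

It remains to bound $\beta(Y_2,Y_2)$, and here the signs of $Y$ matter. With $W=X^TY_2$,
$$\beta(Y_2,Y_2)=\sum_{\mu,\mu'\in D}W_{\mu\mu'}W_{\mu'\mu}\ge-\sum_{\mu\in D}\ \sum_{\mu'\in D\setminus\{\mu\}}W_{\mu'\mu}^2 .$$
For a unit vector $x$ supported on $D\setminus\{\mu\}$, column $\mu$ of $Y_2$ satisfies $\langle Xx,Y_2^\mu\rangle\le\|(s^\mu\circ Xx)_+\|\,\|Y_2^\mu\|$. Lemma A.1(1) therefore gives
$$\beta(Y_2,Y_2)\ge-(\max\{f,1-f\}+\rho)\,n\|Y_2\|_F^2 .$$
Since $\max\{f,1-f\}<1$, choosing $\rho$ and then $\delta$ small proves (18).

Now let $\Lambda\ge0$ be any balanced matrix. Apply (18) to its $\lfloor\delta^2n^2\rfloor$ largest entries. The remainder has Frobenius norm at most $C\|\Lambda\|_1/n$, so
$$\sqrt n\|\Lambda\|_F\le C\|\mathcal A\Lambda\|_F+C\|\Lambda\|_1/\sqrt n .$$
At $\nu=1$, the matrix $\tilde J$ of Lemma B.3 is symmetric. Pairing its stabilities with $\Lambda$ gives
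$$k\|\Lambda\|_1\le C_\varepsilon\sqrt n\|\mathcal A\Lambda\|_F+C\varepsilon n\|\Lambda\|_F .$$
For small $\varepsilon$, these two inequalities prove (13) for symmetric zero-diagonal weights. Lemma B.4, with $V$ the all-ones matrix, gives a unit-margin network with $\|J\|_F\le C\sqrt n$. Rescaling proves the first assertion.

**Above the threshold.** We begin with a limiting dual certificate. Take $\nu=1$, $\zeta=0$ and $q=q_S$. At load $\alpha_S$, equations (9) and (10) give $q^2=ar+b\ell^2$ and $a(1-q)=q$. Both $a$ and $b$ decrease strictly with the load. For $\alpha>\alpha_S$, Lemma B.1 therefore applies with some $\ell'>\ell$. The vector $y'=y+(\ell'-\ell)\xi\in\mathcal H$ satisfies
$$\sigma y'\ge c_1>0,\qquad Ky'=2\alpha\ell'\xi .$$
Approximate $y'$ within $\varepsilon$ by a polynomial in $\mathcal H$. Let $Y$ be its matrix, and put $M=YX^T/n$ and $\Lambda=s\circ Y$. By Lemma A.4, w.h.p.
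$$\|(c_1-\Lambda)_+\|_F\le C\varepsilon n,\qquad\|Y\mathbf 1\|=o(n^{3/2}),\qquad\|M+M^T-2\alpha\ell'I\|_F\le C\varepsilon\sqrt n . \tag{19}$$
For the last bound, the product of that matrix with $X$ has Frobenius norm at most $C\varepsilon n$, and (4) implies $\|X^Tx\|\ge c\sqrt n\|x\|$.

Suppose a symmetric network stores the patterns. By (14), $J\ne0$, so we may normalize $\|J\|_F^2=n$. We show that its weight cannot be concentrated on a few rows.

Fix $\delta$ as in Lemma A.1, and let $B=\{i:\|J_i\|^2>1/\delta\}$. Then $|B|\le\delta n$. For $i\in B$, split row $i$ as $x+x'$, supported on $B\setminus\{i\}$ and $B^c$ respectively. By Lemma A.1(2), at least $c_0n$ entries of $s_i\circ(X^Tx+\theta_i\mathbf 1)$ are at most $-c_0\|x\|$. The vector $X^Tx'$ must compensate at all of them, so $\|x\|\le C\|x'\|$. Summing over $i\in B$ and using symmetry gives
$$\sum_{i\in B}\|J_i\|^2\le C\sum_{i\notin B}\|J_i\|^2 .$$
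Hence $n\le C\sum_{i\notin B}\|J_i\|^2\le C\delta^{-1/2}\sum_i\|J_i\|$. By (4), it follows that $\|\Delta\|_1\ge cn^2$.

Now (14), (19) and $\operatorname{tr}J=0$ give
$$(cc_1-C\varepsilon)n^2\le\langle\Lambda,\Delta\rangle=\frac n2\langle M+M^T-2\alpha\ell'I,\ J\rangle+\langle Y\mathbf 1,\theta\rangle\le C\varepsilon n^2 .$$
This is a contradiction for small $\varepsilon$. ∎

### B.8 Proof of Corollary 4.3

Let $h=\sqrt{2\log(1/f)}$. Fix $\tau>0$, and consider the parameter at which $t_+=-\tau h$. As $f\to0$, we have $\psi(t_+)\sim\tau h$ and $\psi(t_-)\sim f\tau h$. Gaussian tail asymptotics give $t_-\sim h$ and $\Phi(-t_-)\sim t_-\psi(t_-)$. Thus
$$q\sim\tau fh^2,\qquad t_++t_-=(1-\tau+o(1))h,\qquad\psi(t_+)+\psi(t_-)\sim\tau h .$$
By monotonicity in $q$, the root $q_G$ corresponds to $\tau\to1$, and the root $q_S$ of (3) corresponds to $\tau\to1/2$. Hence $q_G\sim2q_S\sim fh^2$, which gives both capacities. At $q=q_G$, we have $\ell^2\sim fh^2$ and $\ell^2+r=q_G(1-q_G)\sim fh^2$. Corollary 3.2 completes the proof. ∎
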